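# The Cost of Suboptimal Comparators in Offline Average Reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell, Kwon, Xie and Lyu showed that in a linear average reward MDP of fixed dimension, $\tilde O(c^2C^2/\varepsilon^2)$ offline samples suffice to come within $\varepsilon$ of every policy whose feature coverage ratio is at most $C$. Here $c$ bounds the span of all $q$-functions. This paper determines when the factor $c^2$ can be reduced. It considers unichain, exactly linear MDPs of fixed dimension $d\ge16$, and learners that output a mixture of stationary policies and succeed with probability $0.9$. The parameters $c,C,1/\varepsilon$ exceed an absolute constant.

Under the original coverage ratio, $c^2$ is necessary. Suppose instead that the data form one trajectory, and that the comparator's mean feature is a weighted average of the logged features with signed weights bounded by $C$. Matching a covered *optimal* policy then takes $\tilde\Theta(C^2c/\varepsilon^2)$ samples, while matching *every* covered policy takes
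$$\tilde\Theta\big(C^2\min\{c^2/\varepsilon^2,\ c/\varepsilon^3\}\big).$$
These bounds extend to all $L_p$ norms of the weights, $2\le p\le\infty$. The lower bounds use at most six states. The upper bounds come from an actor-critic method with a convex critic.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from logged data that may say nothing about some actions. An optimal policy can then be out of reach, so the usual goal is to do as well as any policy that the data cover. Pessimistic algorithms typically give one error bound for all such comparators, optimal or not.

Powell et al. [2025] prove a guarantee of this kind for average reward MDPs with linear features. It allows arbitrary data and requires coverage only of the comparator's mean feature vector. Its sample complexity is quadratic in the span $c$. In tabular MDPs, an optimal policy can be learned with a number of samples linear in the span [Zurek and Chen, 2024, Zurek et al., 2025]. This suggests the following question.

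> *When can the quadratic dependence on the span be improved under feature coverage, and does the answer depend on the comparator?*

To answer it, I write the comparator's mean feature as a weighted average of logged features and measure the weights in $L_p$. The case $p=2$ is the ratio of Powell et al. without its ridge term. For tabular features, $p=\infty$ is single-policy concentrability. In fixed dimension and up to logarithms, the sample complexity in unichain linear MDPs is $C^2$ times the entry below.

| Data | Comparator | $p=2$ | $2\le p\le\infty$ | $p=\infty$ |
|---|---|---|---|---|
| arbitrary | optimal or arbitrary | $c^2/\varepsilon^2$ | $c^2/\varepsilon^2$ | $c^2/\varepsilon^2$ |
| one trajectory | optimal | $c^2/\varepsilon^2$ | $c^{1+2/p}/\varepsilon^2$ | $c/\varepsilon^2$ |
| one trajectory | arbitrary | $c^2/\varepsilon^2$ | $\min\{c^2/\varepsilon^2,\ c^{1+2/p}/\varepsilon^{3-2/p}\}$ | $\min\{c^2/\varepsilon^2,\ c/\varepsilon^3\}$ |

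The last row is the main result. For $p=\infty$ and a large constant $C$, the best accuracy attainable with high probability from $N$ samples is $\tilde\Theta((c/N)^{1/3})$ throughout $c\ll N\le c^4$. A bound that is linear in the span and holds for all covered comparators must therefore give up the $\varepsilon^{-2}$ rate.

The cause is that a covered policy can hedge. It can take two actions that never appear in the data, provided their unknown feature components cancel on average. A learner can match such a policy only by reproducing the cancellation, and this requires an unusually precise estimate of how often each action is reached.

### 1.1 Additional Related Work

Mean-feature coverage and the perturbed pessimistic critic come from Zanette et al. [2021], who also prove an episodic lower bound. Li et al. [2022] give lower bounds for linear contextual bandits. Gabbianelli et al. [2024] and Neu and Okolo [2025] treat infinite horizons, and Amortila et al. [2026] study coverage for linear policy evaluation. Xiong et al. [2023] improve horizon factors by variance weighting under uniform coverage.

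Jia et al. [2024], Tkachuk et al. [2024] and Liu et al. [2026] ask when offline RL is tractable under weaker forms of function approximation, with the first two focusing on trajectory data. Lee et al. [2026] learn tabular average reward MDPs from a trajectory that visits all recurrent state-action pairs.

Several tools used below are borrowed:

- Amplifying noise by extrapolating features is a familiar lower bound device [Wang et al., 2021].
- Bounding variances through the Bellman equation goes back at least to Azar et al. [2013].
- The regression weights are a variant of online Lewis weights [Cohen and Peng, 2015, Woodruff and Yasuda, 2023].
- The covering argument follows Jin et al. [2020], and the martingale argument follows Pinelis [1994].
- The actor-critic template is that of Zanette et al. and Powell et al.

## 2 Notation

For $F:\mathcal S\to\mathbb R$, let $PF(s,a)$ and $\mathbb VF(s,a)$ be the mean and variance of $F(s')$ under $s'\sim P(\cdot|s,a)$. For $G:\mathcal S\times\mathcal A\to\mathbb R$, write $G(s,\pi)=\sum_a\pi(a|s)G(s,a)$. The average over samples $t=1,\dots,N$ is $\hat{\mathbb E}$, and
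$$\hat V(F)=\hat{\mathbb E}\,\mathbb VF(s_t,a_t).$$
As usual, $\|x\|_\Lambda^2=x^\top\Lambda x$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides logarithms. Throughout, $p\in[2,\infty]$ and $\vartheta=1-2/p\in[0,1]$.

## 3 Preliminaries

### 3.1 Average Reward MDPs

The state space $\mathcal S$ is finite but arbitrarily large. There are $A\ge2$ actions, and rewards $r(s,a)$ lie in $[0,1]$. All policies are stationary.

**Assumption 3.1.** *Every policy $\pi$ induces a chain with one recurrent class. The solution of*
$$q^\pi=r-J^\pi+Pv^\pi,\qquad v^\pi=q^\pi(\cdot,\pi),$$
*which is unique up to an additive constant, satisfies $\max q^\pi-\min q^\pi\le c$. The number $c\ge1$ is known.*

Here $J^\pi$ is the average reward. Let $\mu^\pi$ be the stationary state-action distribution and $J^*=\max_\pi J^\pi$. In a finite unichain MDP, the equation $q^*=r-J^*+Pv^*$ with $v^*=\max_aq^*(\cdot,a)$ has a solution [Puterman, 2005, Section 8.4]. This $q^*$ is the $q$-function of its greedy policy, so its span is at most $c$.

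### 3.2 Offline RL

The dataset is $\{(s_t,a_t,r_t,s_t')\}_{t=1}^N$, where $r_t=r(s_t,a_t)$. Given $(s_t,a_t)$ and the earlier samples, $s_t'$ has law $P(\cdot|s_t,a_t)$. The data form a *trajectory* if $s_{t+1}=s_t'$ for all $t<N$. Logged actions may depend on the history.

A learner, possibly randomized, outputs a distribution $\pi_{\rm out}$ over policies. As in Powell et al., $J^{\pi_{\rm out}}$ is the mean of their average rewards. Outputs that keep learning after deployment are excluded, since they would make the data unnecessary.

### 3.3 Function Approximation

**Assumption 3.2.** *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that $r=\phi^\top w_r$ and $P(s'|s,a)=\phi(s,a)^\top\psi(s')$. Moreover $\|w_r\|_2\le\sqrt d$, and $w_F:=\sum_{s'}\psi(s')F(s')$ satisfies $\|w_F\|_2\le\sqrt d\|F\|_\infty$ for all $F$.*

Write $\phi_t=\phi(s_t,a_t)$ and $\phi^\pi=\mathbb E_{\mu^\pi}\phi$.

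**Definition 3.3.** *The $L_p$ feature coverage of $\pi$ is*
$$C_p(\pi)=\inf\big\{(\hat{\mathbb E}|\rho_t|^p)^{1/p}:\ \rho\in\mathbb R^N,\ \hat{\mathbb E}[\rho_t\phi_t]=\phi^\pi\big\},$$
*with the maximum norm when $p=\infty$, and $\inf\emptyset=\infty$.*

The constant function $1=P1$ is linear in $\phi$. Hence $\hat{\mathbb E}\rho_t=1$ and $1\le C_2\le C_p\le C_\infty$. With $\Sigma=\hat{\mathbb E}\phi_t\phi_t^\top$, the ratio of Powell et al. satisfies
$$\|\phi^\pi\|_{(\Sigma+I/N)^{-1}}\le C_2(\pi)\tag{1}$$
by Cauchy–Schwarz. Every lower bound below therefore applies to their ratio. Taking $\rho_t=\phi_t^\top\Sigma^\dagger\phi^\pi$ gives $C_\infty\le C_2\max_t\|\phi_t\|_{\Sigma^\dagger}$, so all the $C_p$ are comparable when the samples have bounded leverage.

## 4 Construction and Algorithm Details

### 4.1 The Hard Instances

Given $c\ge120$, $C\ge800$ and $\varepsilon\le1/24000$, set
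$$L=c/3,\qquad \tau=1200\varepsilon,\qquad \alpha=\max\{\tau,2/L\}\le1/20.$$
There are three actions $0,1,2$. They have levels $\lambda_0=0$, $\lambda_1=1/M$ and $\lambda_2=1$, where $M\ge2$ is specified below.

**The hedging family.** Let
$$\nu=\frac1{\alpha L}\in\Big[\frac{20}L,\frac12\Big],\qquad M=\frac{C\nu^{-1/p}}{400},\qquad \alpha_0=(1-\tau)\alpha,\qquad\alpha_1=\alpha.$$
The four members are indexed by $(j,\sigma)\in\{0,1\}\times\{\pm1\}$. The states are $\mathsf o,\mathsf g,\mathsf x,\mathsf y,\mathsf z_+,\mathsf z_-$. The reward is $1$ at $\mathsf z_+$, $0$ at $\mathsf z_-$, and $1/2$ elsewhere. In the table, all unlisted probability goes to $\mathsf o$.

| State | Action | Transition | Feature before scaling |
|---|---|---|---|
| $\mathsf o$ | any | $\mathsf g$ w.p. $\nu$, $\mathsf y$ w.p. $1/L$ | $e_1$ |
| $\mathsf g$ | $a$ | $\mathsf x$ w.p. $(1-\lambda_a)/2+\lambda_a\alpha_j$ | $e_2+\lambda_ae_3$ |
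| $\mathsf x$ | $0,1$ | $\mathsf z_-$ w.p. $\alpha$ | $e_4$ |
| $\mathsf x$ | $2$ | $\mathsf z_\sigma$ w.p. $1$ | $e_5+e_6$ |
| $\mathsf y$ | $0,1$ | $\mathsf z_+,\mathsf z_-$ w.p. $1/2$ each | $e_5$ |
| $\mathsf y$ | $2$ | $\mathsf z_{-\sigma}$ w.p. $1$ | $e_5-e_6$ |
| $\mathsf z_+$, $\mathsf z_-$ | any | stay w.p. $1-1/L$ | $e_7$, $e_8$ |

The data are one trajectory from $\mathsf o$, with actions uniform on $\{0,1\}$. The comparator plays action $2$ at $\mathsf g$ and $\mathsf x$. At $\mathsf y$ it plays action $2$ with probability $\alpha_j/\alpha$.

Informally, action $2$ at $\mathsf x$ and action $2$ at $\mathsf y$ are opposite bets on $\sigma$, which the data do not reveal. The comparator balances them. To do the same, the learner must estimate the small probability $\alpha_j$ by extrapolating from nearly fair coin flips at $\mathsf g$. Declining the bet at $\mathsf x$ costs order $\alpha$, so the construction needs $\alpha\gtrsim\varepsilon$. That constraint produces the third power of $\varepsilon$.

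**The two-point family.** Modify the table as follows. Delete $\mathsf x$ and set $\nu=1/L$. Give action $2$ at $\mathsf y$ the same transition and feature as actions $0,1$. Let $(\mathsf g,a)$ lead to $\mathsf z_\pm$ with probability $1/2\pm\sigma\tau\lambda_a$. The two members are indexed by $\sigma$, and the comparator is an optimal policy. This family is used with two kinds of data.

- *Trajectory data.* The logger is as above, and $M=C\nu^{-1/p}/400$.
- *Independent data.* The pairs are i.i.d. uniform on $(\mathsf o,0),(\mathsf y,0),(\mathsf z_\pm,0),(\mathsf g,0),(\mathsf g,1)$, and $M=CL/400$.

### 4.2 Pessimistic Policy Evaluation

Along a trajectory, the average variance of $v^*$ is $O(c)$. For other policies it can be of order $c^2$, so a Bernstein confidence radius alone gives no improvement. The critic below works with a quadratic correction of $q^\pi$, and ties its radius to a quantity that the actor's regret controls.

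Fix $\kappa\in(0,1/2]$, a number of iterations $K$ and a confidence level $\delta\in(0,1)$. Define
$$\gamma=\frac{\kappa}{4c},\qquad b=3cd,\qquad D=d^2\log(bKN)+\log\frac1\delta,\qquad \Gamma=bD\Big(\frac{N}{\gamma b^2D}\Big)^{\vartheta/2}.$$
Starting from $\Lambda_0=I$, compute
$$\ell_t=\max\Big\{\frac1N,\ \|\phi_t\|_{\Lambda_{t-1}^{-1}}^{2/(1+\vartheta)}\Big\},\qquad\omega_t=\ell_t^{-\vartheta},\qquad\Lambda_t=\Lambda_{t-1}+\omega_t\phi_t\phi_t^\top,\tag{2}$$
and put $\Lambda=\Lambda_N$.

The critic chooses a number $U$, a quadratic function $G=\phi^\top w+\phi^\top W\phi$, and a linear function $m=\phi^\top z$. Given the current policy $\pi_k$, set
$$\zeta=5+\hat{\mathbb E}[G(s_t,a_t)-G(s_t,\pi_k)],\qquad\Delta_t=r_t-U+G(s_t',\pi_k)-m(s_t,a_t).$$
For an absolute constant $B_1$, the critic solves
$$\begin{aligned}\min\ U\quad\text{s.t.}\quad
&\text{(a)}\ \ 0\le U\le1,\quad\|w\|_2,\|W\|_{\rm F},\|z\|_2\le b,\quad\zeta\ge1,\\
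&\text{(b)}\ \ m(s_t',a)\le G(s_t',a)\ \text{ for all }t,a,\\
&\text{(c)}\ \ \hat{\mathbb E}\Delta_t^2\le12\zeta/\gamma,\\
&\text{(d)}\ \ \big\|\textstyle\sum_t\omega_t\phi_t\Delta_t\big\|_{\Lambda^{-1}}\le B_1\Gamma\zeta.\end{aligned}\tag{3}$$
Both $\zeta$ and $\Delta_t$ are affine in the variables. Thus (3) is a second-order cone program with $O(d^2)$ variables and $O(NA)$ constraints. The analysis assumes that it is solved exactly.

### 4.3 Policy Update

The actor runs exponential weights on $G$ with step size $\eta=\sqrt{\log A/K}/(2b)$.

**Algorithm 1**

1. Compute the weights (2), and let $\pi_1$ be uniform.
2. For $k=1,\dots,K$, solve (3) to obtain $(U_k,G_k,m_k)$ and $\zeta_k$, taking $G_k=0$ if it is infeasible. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\eta G_k(s,a)}$.
3. Output the uniform mixture of $\pi_1,\dots,\pi_K$.

## 5 Main Results

Define $N^\star=c^2C^2f^{\vartheta}/\varepsilon^2$, where $f$ depends on the setting:

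- **Setting I** (arbitrary data, optimal comparator): $f=1$.
- **Setting II** (one trajectory, optimal comparator): $f=1/c$.
- **Setting III** (one trajectory, arbitrary comparator): $f=\min\{1,1/(c\varepsilon)\}$.

**Theorem 5.1.** *There is an absolute constant $B$ with the following property. Let $p\in[2,\infty]$, $d\ge16$, $c,C\ge B$ and $0<\varepsilon\le1/B$. In each setting there is a family of at most four MDPs satisfying Assumptions 3.1 and 3.2, each with a comparator $\pi$. They share known features, rewards and data collection rule. Whenever $Bc\le N\le N^\star/B$, every learner satisfies, in some member,*
$$\mathbb P\big(C_p(\pi)\le C\ \text{ and }\ J^\pi-J^{\pi_{\rm out}}>\varepsilon\big)\ge1/8.$$

The range of $N$ is nonempty because $N^\star\ge cC^2/\varepsilon^2$.

**Theorem 5.2.** *There are absolute constants $B_1,B_2$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, the data form a trajectory, $K\ge16b^2\log A$, and $N\ge B_2cd^2D/\kappa$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all policies $\pi$,*
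$$J^\pi-J^{\pi_{\rm out}}\le\underbrace{2\kappa(J^*-J^\pi)}_{\text{Comparator gap}}+\underbrace{O\Big(\frac{dD\,c\,C_p(\pi)}{(\kappa c)^{\vartheta/2}\sqrt N}\Big)}_{\text{Uncertainty}}+\underbrace{8b\sqrt{\frac{\log A}{K}}}_{\text{Optimization}}.\tag{4}$$

Increasing $\kappa$ reduces the uncertainty term when $p>2$. The price is proportional to the comparator's own suboptimality, so it vanishes for an optimal comparator.

**Corollary 5.3.** *Let Assumptions 3.1 and 3.2 hold, with $C\ge1$ and $0<\varepsilon\le1$. In each setting, $\tilde O(d^6N^\star)$ samples suffice to ensure, with probability $1-\delta$, that $J^\pi-J^{\pi_{\rm out}}\le\varepsilon$ for every comparator of that setting with $C_p(\pi)\le C$. In Setting I this holds for suboptimal comparators too.*

For fixed $d$, Theorem 5.1 and Corollary 5.3 give the table in the introduction.

### 5.1 Comparison with prior work

For linear MDPs, Powell et al. obtain $\tilde O(B_w^2C^2d/\varepsilon^2)$ samples, where $B_w=O(c\sqrt d)$ bounds the critic's weights. By (1), Theorem 5.1 with $p=2$ shows that this is jointly optimal in $B_w$, $C$ and $\varepsilon$ for fixed $d$. Stronger coverage alone does not help (Setting I), and neither does trajectory data alone ($p=2$). With both, their guarantee for all comparators improves by the factor $\max\{1,c\varepsilon\}^{1-2/p}$, and by no more up to logarithms. Their dependence on $d$ is better than that of Corollary 5.3.

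The closest average reward lower bounds I know are those of Zurek et al. [2025]. They concern tabular MDPs and optimal comparators, and their sample complexity lower bound is linear in the span. Cheng et al. [2022] obtain an $N^{-1/3}$ upper bound for a particular algorithm. In Setting III the exponent $1/3$ is forced on every learner. I know of no earlier result that separates optimal from arbitrary comparators in this way.

## 6 Analysis

Steps 1 and 2 prove the lower bound, and Steps 3 to 5 prove the upper bound. The lemmas are proved in the appendices.

**Step 1: No output works in all members.**

**Lemma 6.1.** *In either family of Section 4.1, every mixture of policies falls more than $\varepsilon$ below the comparator in at least one member.*

**Step 2: Coverage and indistinguishability.** Use the two-point family for Settings I and II, and the hedging family for Setting III.

**Lemma 6.2.** *Let the parameters be as in Theorem 5.1, with $B$ large enough. After rescaling the features, every member satisfies Assumptions 3.1 and 3.2. Within a family the data have only two possible laws, $\mathbb P$ and $\mathbb P'$, at total variation distance at most $0.2$. There is an event $\mathcal E$, determined by the data, such that $\mathbb P(\mathcal E)\ge0.8$ and every member's comparator has $C_p\le C$ on $\mathcal E$.*

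*Proof of Theorem 5.1.* Let $\mathcal F$ be the event that the output loses more than $\varepsilon$ in some member whose data law is $\mathbb P$. Define $\mathcal F'$ likewise for $\mathbb P'$. By Lemma 6.1, one of the two always occurs. Hence
$$\mathbb P(\mathcal E\cap\mathcal F)+\mathbb P'(\mathcal E\cap\mathcal F')\ge\mathbb P(\mathcal E)-0.2\ge0.6.$$
A union bound over at most four members gives one member with probability at least $0.15$. ∎

**Step 3: Pessimism.** For a policy $\pi$, shift the $q$-functions so that $q^*\in[0,c]$ and $q^\pi\in[c,2c]$. Define
$$G=q^\pi-\gamma(q^\pi-q^*)^2,\quad\Psi=G(\cdot,\pi),\quad U=(1-\kappa)J^\pi+\kappa J^*,\quad m=r-U+P\Psi.\tag{5}$$
The next lemma says that $G$ satisfies a Bellman inequality whose slack controls the variance of $\Psi$.

**Lemma 6.3.** *At every state-action pair, $0\le G\le2c$, $m\le G$, and*
$$\mathbb V\Psi\le3\,\mathbb Vv^*+\frac3\gamma(G-m).$$

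Along a trajectory, the average slack telescopes to approximately $\zeta$. This leads to feasibility. The next two lemmas assume the hypotheses of Theorem 5.2 and hold on one event of probability at least $1-\delta$, given by Lemma B.1.

**Lemma 6.4.** *For every $k$, the point (5) with $\pi=\pi_k$ is feasible for (3). Consequently $U_k\le(1-\kappa)J^{\pi_k}+\kappa J^*$.*

**Step 4: Bounding the estimation error.**

**Lemma 6.5.** *For every $k$ and every policy $\pi$,*
$$J^\pi-U_k\le\mathbb E_{\mu^\pi}[G_k(s,a)-G_k(s,\pi_k)]+O(\Gamma\zeta_k)\|\phi^\pi\|_{\Lambda^{-1}}.$$

**Step 5: Completing the proof.**

*Proof of Theorem 5.2.* We have $|G_k|\le2b$ and $2b\eta\le1$. The standard regret bound for exponential weights is then $\log A/\eta+4\eta Kb^2$ (see Powell et al. [2025, Lemma E.1]). So for every $(s,a)$,
$$\frac1K\sum_k[G_k(s,a)-G_k(s,\pi_k)]\le4b\sqrt{\log A/K}\le1.\tag{6}$$
Averaging (6) over the logged pairs gives $\frac1K\sum_k\zeta_k\le6$. Averaging it under $\mu^\pi$ and applying Lemmas 6.4 and 6.5 then gives
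$$(1-\kappa)(J^\pi-J^{\pi_{\rm out}})\le\kappa(J^*-J^\pi)+4b\sqrt{\log A/K}+O(\Gamma)\|\phi^\pi\|_{\Lambda^{-1}}.$$
By Lemma C.1,
$$\Gamma\|\phi^\pi\|_{\Lambda^{-1}}\lesssim bD(\gamma b^2)^{-\vartheta/2}\,C_p(\pi)/\sqrt N.$$
Since $\gamma b^2\ge\kappa c$ and $1-\kappa\ge1/2$, (4) follows. ∎

*Proof of Corollary 5.3.* Take $K=\lceil576b^2\log A/\varepsilon^2\rceil$, so the last term of (4) is at most $\varepsilon/3$.

In Setting II take $\kappa=1/2$. In Setting III take $\kappa=\varepsilon/6$. If $c\varepsilon<1$ in Setting III, run the algorithm with $p=2$ and use $C_2\le C_p$. In each case $\tilde O(d^6N^\star)$ samples make the uncertainty term at most $\varepsilon/3$. They also meet the condition on $N$, because $N^\star\ge c/\varepsilon^2$.

Setting I is the linear MDP bound of Powell et al. It also follows from the present proof. Take $p=2$, fix $\zeta=1$ and delete constraint (c). Then $\Gamma=bD$, and Lemma B.1(iii) no longer involves the variance. It shows that $G=m=q^{\pi_k}$, $U=J^{\pi_k}$ is feasible for arbitrary data. Lemma 6.5 holds with its variance estimates omitted, and Step 5 applies with $\kappa=0$. ∎

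## 7 Conclusion

In fixed dimension, the quadratic span dependence of Powell et al. is optimal under their coverage ratio. With bounded weights and trajectory data it becomes linear for optimal comparators. For arbitrary covered comparators it becomes linear only at the cost of another factor $1/\varepsilon$.

The results have three limitations. The dependence on $d$ is not determined, and misspecified models are not treated. Also, the hedging bound concerns the probability of a loss. An unbalanced bet gains under one sign of $\sigma$ and loses under the other, so the argument does not bound the expected signed difference $J^\pi-J^{\pi_{\rm out}}$.

## A Proofs of Lemmas 6.1 and 6.2

A *cycle* runs from one visit to $\mathsf o$ until the next. By the renewal reward theorem, $J^\pi-1/2$ is the expected sum of $r-1/2$ over a cycle divided by the expected cycle length. Entering $\mathsf z_\pm$ adds $L$ to the expected length and $\pm L/2$ to the expected sum.

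### A.1 Proof of Lemma 6.1

For a policy $\pi$, let $\bar\lambda=\sum_a\pi(a|\mathsf g)\lambda_a\in[0,1]$.

*Two-point family.* The expected cycle length is $T=3+2/L\le4$, and $J^\pi=1/2+\sigma\tau\bar\lambda/T$. The optimal action at $\mathsf g$ is $2$ when $\sigma=1$ and $0$ when $\sigma=-1$. The losses of any mixture in the two members sum to $\tau/T>2\varepsilon$.

*Hedging family.* Write $\pi_x=\pi(2|\mathsf x)$ and $\pi_y=\pi(2|\mathsf y)$, and set
$$\beta_j=(1-\bar\lambda)/2+\bar\lambda\alpha_j\in[\alpha_j,1/2],\qquad X_j=\beta_j\pi_x/\alpha.$$
A cycle reaches $\mathsf x$ with probability $\nu\beta_j$ and $\mathsf y$ with probability $1/L$. Since $\nu L=1/\alpha$, its expected length is $T_j=T_\circ+\beta_jT'$, where
$$T_\circ=2+\nu+1/L,\qquad T'=\nu+\pi_x/\alpha+1-\pi_x.$$
In member $(j,\sigma)$,
$$2J^\pi-1=\sigma H_j-R_j,\qquad H_j=\frac{X_j-\pi_y}{T_j},\qquad R_j=\frac{\beta_j(1-\pi_x)}{T_j}\ge0.\tag{7}$$
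The comparator has $H_j=R_j=0$, so its average reward is $1/2$.

Since $\beta_1-\beta_0=\bar\lambda\tau\alpha$, every policy satisfies
$$H_1-H_0=\frac{(\beta_1-\beta_0)(T_\circ\pi_x/\alpha+T'\pi_y)}{T_0T_1}\ge\frac{2\bar\lambda\tau\pi_x}{T_0T_1}\ge0.\tag{8}$$
I claim that
$$H_0\le1/4\quad\Longrightarrow\quad H_1-H_0+R_0\ge\tau/72.\tag{9}$$
To see this, note that $T_j\le3.3+X_j$. If $H_0\le1/4$, then $X_0\le1+(3.3+X_0)/4$, so $X_0\le2.5$. Also $X_1\le X_0+\tau$, so $T_0,T_1\le6$. There are two cases.

- If $\pi_x\le1/2$, then $R_0\ge\alpha_0/12\ge\tau/24$.
- If $\pi_x>1/2$, then $(1-\bar\lambda)/2\le\beta_0\le5\alpha\le1/4$. Thus $\bar\lambda\ge1/2$, and (8) gives $H_1-H_0\ge\tau/72$.

Now suppose that a mixture loses at most $\varepsilon$ in all four members. Let $\langle\cdot\rangle$ denote the average over the mixture. By (7),
$$|\langle H_j\rangle|+\langle R_j\rangle\le2\varepsilon\qquad(j=0,1).$$
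Let $\theta$ be the mass of policies with $H_0\le1/4$. Since $H_0\ge-1/2$ always, we have $2\varepsilon\ge(1-\theta)/4-\theta/2$, so $\theta\ge1/4$. Then (8) and (9) give
$$\tau/288\le\langle H_1\rangle-\langle H_0\rangle+\langle R_0\rangle\le4\varepsilon.$$
This contradicts $\tau=1200\varepsilon$. ∎

### A.2 Proof of Lemma 6.2

*The assumptions.* Under any policy and from any pair $(s,a)$, the next visit to $\mathsf o$ takes at most $L+3$ steps in expectation. So the chain has one recurrent class, and $|q^\pi(s,a)-v^\pi(\mathsf o)|\le L+3$. The span is at most $2L+6\le c$.

For $i\notin\{3,6\}$, let $\psi_i$ be the transition law of a pair with feature $e_i$, and let $(w_r)_i$ be its reward. Set $(w_r)_3=(w_r)_6=0$. Writing $\mathbf 1_s$ for the point mass at $s$, in the hedging family take
$$\psi_3=(1/2-\alpha_j)(\mathbf 1_{\mathsf o}-\mathbf 1_{\mathsf x}),\qquad\psi_6=\sigma(\mathbf 1_{\mathsf z_+}-\mathbf 1_{\mathsf z_-})/2.$$
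In the two-point family take $\psi_3=\sigma\tau(\mathbf 1_{\mathsf z_+}-\mathbf 1_{\mathsf z_-})$, and set unused coordinates to zero. Each $\psi_i$ has $\ell_1$ norm at most $1$.

Divide $\phi$ by $\sqrt2$, multiply $\psi$ and $w_r$ by $\sqrt2$, and pad with zeros. Then $\|\phi\|_2\le1$, $\|w_r\|_2\le4$ and $\|w_F\|_2\le4\|F\|_\infty$. This is Assumption 3.2 for $d\ge16$. Rescaling does not change $C_p$.

*The comparator's mean feature.* In the hedging family, the expected coefficient of $e_6$ over a cycle is $\nu\alpha_j-\alpha_j/(\alpha L)=0$, and $e_4$ is never used. Divide the other expected counts by the expected cycle length. In both families, $\phi^\pi$ is then a sum of

- $e_1,e_7,e_8$, with coefficients in $[0,1/2]$;
- $e_5$, with a coefficient in $[0,1/L]$;
- either $e_2$ or $e_2+e_3$, with a coefficient in $[0,\nu/2]$.

Since $e_2+e_3=M\phi(\mathsf g,1)-(M-1)\phi(\mathsf g,0)$, the last item is a combination of $\phi(\mathsf g,0)$ and $\phi(\mathsf g,1)$ with coefficients of size at most $M\nu/2$. Define $\rho_t$ as the coefficient of $\phi_t$ in this representation, divided by the empirical frequency of that feature vector.

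*Coverage for trajectories.* Let $\mathcal E$ be the event that the empirical frequencies of
$$\mathsf o,\quad\mathsf z_+,\quad\mathsf z_-,\quad\mathsf y,\quad(\mathsf g,0),\quad(\mathsf g,1)$$
are at least $1/200$ times $1,\,1,\,1,\,1/L,\,\nu,\,\nu$, respectively. On $\mathcal E$, the weights outside $\mathsf g$ are at most $200$. A pair $(\mathsf g,a)$ of frequency $\hat\mu$ contributes at most $\frac12M\nu\hat\mu^{1/p-1}\le100M\nu^{1/p}$ to the $L_p$ norm. Hence
$$C_p\le200+200M\nu^{1/p}=200+C/2\le C.$$

To bound $\mathbb P(\mathcal E)$, consider the first $n=\lfloor N/40\rfloor\ge N/50$ cycles of the logger. They are i.i.d. with mean length at most $4$. By Markov's inequality, they finish within $N$ steps with probability at least $0.9$. They contain $n$ visits to $\mathsf o$.

The per-cycle counts of the other five items have means at least $1/2,\,1/2,\,1/L,\,\nu/2,\,\nu/2$. Each count $Z$ satisfies $\mathbb EZ^2\le4L(\mathbb EZ)^2$. For the three Bernoulli counts this follows from $\nu\ge1/L$. For $\mathsf z_\pm$, the entry probability is at least $1/(2L)$, and the stay has mean $L$ and second moment at most $2L^2$.

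By Chebyshev's inequality, all five totals reach half their means except with probability $80L/n$. This is at most $0.1$ when $N\ge Bc$ and $B$ is large. Thus $\mathbb P(\mathcal E)\ge0.8$.

*Coverage for independent data.* Let $\mathcal E$ be the event that all six frequencies are at least $1/7$. Its probability is at least $0.8$ for large $B$. On $\mathcal E$ we have $C_\infty\le\max\{7,\,7M/(2L)\}\le C$.

*Indistinguishability.* In the hedging family the data law does not depend on $\sigma$, because the logger never plays action $2$. In each family, the two laws differ only through the transition from $(\mathsf g,1)$. For $x,y\in[1/4,3/4]$, the Bernoulli divergence is at most $(x-y)^2/(y(1-y))\le6(x-y)^2$. A trajectory visits $\mathsf g$ at most $N\nu$ times in expectation. The chain rule therefore bounds $\mathrm{KL}(\mathbb P\|\mathbb P')$ in the three settings by
$$\text{I: }\ \frac{24N\tau^2}{M^2},\qquad\text{II: }\ \frac{24N\nu\tau^2}{M^2},\qquad\text{III: }\ \frac{6N\nu\tau^2\alpha^2}{M^2}=\frac{6\cdot400^2\,N\tau^2}{L^2C^2\nu^\vartheta}.$$
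In Setting III, $\nu=\min\{1/(400c\varepsilon),1/2\}\ge f/400$. Substituting $M$ and $\nu$ shows that each bound is $O(N/N^\star)=O(1/B)$. Pinsker's inequality completes the proof. ∎

## B Proofs of Lemmas 6.3, 6.4 and 6.5

### B.1 Proof of Lemma 6.3

Put $h=q^\pi-q^*$, $u=v^\pi-v^*$ and $g=J^*-J^\pi\ge0$. Both $h$ and $u$ take values in $[0,2c]$, and subtracting the Bellman equations gives $h=g+Pu$. Since $\gamma h\le1$, we have $q^*\le G\le q^\pi$, so $0\le G\le2c$.

Define $n(s)=\gamma\big(h^2(s,\pi)-u(s)^2\big)$, where $h^2(s,\pi)=\sum_a\pi(a|s)h(s,a)^2$. Because $v^*\ge q^*(\cdot,\pi)$, we have $h(\cdot,\pi)\ge u\ge0$. Jensen's inequality then gives $n\ge0$. Also $n\le4c^2\gamma\le1/\gamma$. By construction,
$$\Psi=v^\pi-\gamma u^2-n=v^*+(u-\gamma u^2)-n.\tag{10}$$
Use $q^\pi=r-J^\pi+Pv^\pi$ and $h^2-(Pu)^2=g(h+Pu)\le4cg$ to obtain
$$G-m=\kappa g-\gamma h^2+\gamma P(u^2)+Pn\ \ge\ \gamma\,\mathbb Vu+Pn\ \ge\ 0.$$
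The map $x\mapsto x-\gamma x^2$ is $1$-Lipschitz on $[0,2c]$, and $\mathbb Vn\le P(n^2)\le Pn/\gamma$. So (10) gives
$$\mathbb V\Psi\le3\big(\mathbb Vv^*+\mathbb Vu+Pn/\gamma\big)\le3\,\mathbb Vv^*+3(G-m)/\gamma.\qquad∎$$

### B.2 A uniform concentration bound

Let $\Pi$ consist of the policies proportional to $\exp(\phi^\top w'+\phi^\top W'\phi)$ with $\|w'\|_2,\|W'\|_{\rm F}\le K$. Every iterate belongs to $\Pi$, since $\eta b\le1$. Let $\mathcal V$ consist of the functions
$$G(\cdot,\pi)-U,\qquad\max_a\,(m-G)_+(\cdot,a),\qquad(c-v^*)^2/c,$$
where $\pi\in\Pi$, $U\in[0,1]$, and the parameters of $G$ and $m$ have norm at most $b$. All these functions are bounded by $3b$. Write $Z_t^F=F(s_t')-PF(s_t,a_t)$.

**Lemma B.1.** *With probability at least $1-\delta$, the following hold for all $F\in\mathcal V$ and all $\|z\|_2\le2b$.*

*(i)* $|\hat{\mathbb E}Z_t^F|\lesssim\sqrt{\hat V(F)D/N}+bD/N$.

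*(ii)* $\hat V(F)\le2\hat{\mathbb E}(F(s_t')-\phi_t^\top z)^2+O(b^2D/N)$, *and* $\hat{\mathbb E}(Z_t^F)^2\le2\hat V(F)+O(b^2D/N)$.

*(iii)* $\big\|\sum_t\omega_t\phi_tZ_t^F\big\|_{\Lambda^{-1}}\lesssim bD\big(1+N\hat V(F)/(b^2D)\big)^{\vartheta/2}$.

The proof is in Appendix C. The hypothesis $N\ge B_2cd^2D/\kappa$ implies
$$\frac{b^2D}{cN}+\frac{bD}N+\frac D{\gamma N}=O(1/B_2).\tag{11}$$
For large $B_2$, this gives $\gamma b^2D\le N$ and hence $\Gamma\ge bD$. By (iii), for any $F\in\mathcal V$ and $\zeta\ge1$,
$$\hat V(F)\lesssim\zeta/\gamma\quad\Longrightarrow\quad\Big\|\sum_t\omega_t\phi_tZ_t^F\Big\|_{\Lambda^{-1}}\lesssim\Gamma\zeta.\tag{12}$$

### B.3 Proof of Lemma 6.4

*The variance of $v^*$.* Let $\bar v=c-v^*\in[0,c]$ and $F=\bar v^2/c$. The optimality equation gives $Pv^*\le v^*+1$, so $\bar v^2-(P\bar v)^2\le2c$. Therefore
$$\mathbb Vv^*\le c(PF-F)+2c.$$
Along a trajectory, $\hat{\mathbb E}[F(s_t')-F(s_t)]\le c/N$. Also $\hat V(F)\le4\hat V(v^*)$, since $F$ is a $2$-Lipschitz function of $v^*$. Lemma B.1(i) and the AM–GM inequality now give
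$$\hat V(v^*)\le2c+\tfrac12\hat V(v^*)+O(b^2D/N).$$
By (11), $\hat V(v^*)\le8c\le2/\gamma$ for large $B_2$.

*The variance of $\Psi$.* For the point (5) with $\pi=\pi_k$,
$$\begin{aligned}\hat{\mathbb E}[(G-m)(s_t,a_t)]&=(\zeta-5)+\hat{\mathbb E}[\Psi(s_t)-\Psi(s_t')]+\hat{\mathbb E}Z_t^\Psi+U-\hat{\mathbb E}r_t\\
&\le\zeta-4+\frac{2c}N+\frac\gamma6\hat V(\Psi)+O\Big(\frac D{\gamma N}+\frac{bD}N\Big)\\
&\le\zeta-3+\frac\gamma6\hat V(\Psi).\end{aligned}$$
The first inequality uses telescoping, Lemma B.1(i) and AM–GM. The second uses (11). Averaging Lemma 6.3 over the data gives
$$\hat V(\Psi)\le\frac6\gamma+\frac{3(\zeta-3)}\gamma+\frac12\hat V(\Psi),\qquad\text{so}\qquad\hat V(\Psi)\le\frac{6(\zeta-1)}\gamma.\tag{13}$$

*The constraints.* Inequality (13) implies $\zeta\ge1$. In the notation of Section B.1, the functions $q^{\pi_k}$, $h$ and $m$ have coefficient vectors
$$w_r+w_{v^{\pi_k}-J^{\pi_k}},\qquad w_{u+g},\qquad w_r+w_{\Psi-U}.$$
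Each has norm at most $3c\sqrt d\le b$. The matrix $W=-\gamma w_{u+g}w_{u+g}^\top$ has norm at most $9\gamma c^2d\le b$. This proves (a), and Lemma 6.3 gives (b).

At this point $\Delta_t=Z_t^\Psi$. Constraint (c) follows from Lemma B.1(ii), (11) and (13). Constraint (d) follows from (12) and (13) for a large enough absolute constant $B_1$. ∎

### B.4 Proof of Lemma 6.5

Drop the subscript $k$ from the critic's solution, and let $F=G(\cdot,\pi_k)-U\in\mathcal V$. Then $\Delta_t=F(s_t')-\phi_t^\top(z-w_r)$, with $\|z-w_r\|_2\le2b$. Constraint (c) and Lemma B.1(ii) give $\hat V(F)\lesssim\zeta/\gamma$.

Set $e=w_r+w_F-z$. Then $\phi^\top e=r+PF-m$ and $\Delta_t=Z_t^F+\phi_t^\top e$, so
$$\Lambda e=e+\sum_t\omega_t\phi_t\Delta_t-\sum_t\omega_t\phi_tZ_t^F.$$
Take $\Lambda^{-1}$-norms. The first term is at most $\|e\|_2\le5b\sqrt d\lesssim\Gamma$. Constraint (d) and (12) bound the other two, so $\|e\|_\Lambda\lesssim\Gamma\zeta$.

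Constraint (b) is imposed only at observed states. Its violation at other states is $\chi=\max_a(m-G)_+(\cdot,a)\in\mathcal V$. Since $\chi(s_t')=0$ for all $t$, Lemma B.1(ii) with $z=0$ gives $\hat V(\chi)\lesssim1/\gamma$. Moreover $Z_t^\chi=-\phi_t^\top w_\chi$, so
$$\Lambda w_\chi=w_\chi-\sum_t\omega_t\phi_tZ_t^\chi.$$
By (12) and $\|w_\chi\|_2\le3b\sqrt d$, we get $\|w_\chi\|_\Lambda\lesssim\Gamma$.

Stationarity gives $\mathbb E_{\mu^\pi}PF=\mathbb E_{\mu^\pi}F(s)$ and $\mathbb E_{\mu^\pi}\chi(s)=\mathbb E_{\mu^\pi}P\chi=(\phi^\pi)^\top w_\chi$. Since $G\ge m-\chi$ everywhere,
$$\mathbb E_{\mu^\pi}G(s,a)\ge J^\pi-U+\mathbb E_{\mu^\pi}G(s,\pi_k)-(\phi^\pi)^\top(e+w_\chi).$$
Cauchy–Schwarz and $\zeta\ge1$ complete the proof. ∎

## C Auxiliary Lemmas and Proof of Lemma B.1

**Lemma C.1.** *The weights (2) satisfy $\omega_t^2\|\phi_t\|^2_{\Lambda_t^{-1}}\le\ell_t^{1-\vartheta}\le1$ and $\sum_t\ell_t\lesssim D$. For every policy $\pi$,*
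$$\|\phi^\pi\|_{\Lambda^{-1}}\lesssim C_p(\pi)\,N^{-1/2}(D/N)^{\vartheta/2}.$$

*Proof.* Put $x_t=\omega_t\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}$. By (2), $x_t\le\ell_t\le1$, and $x_t=\ell_t$ whenever $\ell_t>1/N$. Together with $\Lambda_t\succeq\Lambda_{t-1}$, this gives the first claim. Since $\omega_t\le N$,
$$\sum_t\ell_t\le1+2\sum_t\log(1+x_t)=1+2\log\det\Lambda\le1+2d\log(1+N^2)\lesssim D.$$

Suppose $\hat{\mathbb E}[\rho_t\phi_t]=\phi^\pi$. For any vector $y$, Cauchy–Schwarz gives $|\sum_t\rho_t\phi_t^\top y|\le(\sum_t\rho_t^2/\omega_t)^{1/2}\|y\|_\Lambda$. Hölder's inequality then gives
$$\|\phi^\pi\|^2_{\Lambda^{-1}}\le\frac1N\hat{\mathbb E}[\rho_t^2\ell_t^\vartheta]\le\frac1N(\hat{\mathbb E}|\rho_t|^p)^{2/p}(\hat{\mathbb E}\ell_t)^\vartheta.\qquad∎$$

Let $\mathbb E_t$ denote expectation given everything observed before $s_t'$. The next lemma is the argument of Pinelis [1994], with a contraction allowed between increments.

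**Lemma C.2.** *Let $Y_0=0$ and $Y_t=\tilde Y_t+X_t$ be adapted Euclidean vectors. Suppose $\tilde Y_t$ is known before $s_t'$, $\|\tilde Y_t\|\le\|Y_{t-1}\|$, $\mathbb E_tX_t=0$ and $\|X_t\|\le R$. For $\delta'\in(0,1)$, put $Q=\sum_t\mathbb E_t\|X_t\|^2$ and $\iota=\log(2(N+1)/\delta')$. With probability at least $1-\delta'$,*
$$\|Y_N\|\le3\sqrt{\iota Q}+2R\iota.$$

*Proof.* Rescale so that $R=1$. For $\lambda\in(0,1]$, let $\varphi(y)=\cosh(\lambda\|y\|)$. Its Hessian has eigenvalues $\lambda^2\cosh(\lambda\|y\|)$ and $\lambda\sinh(\lambda\|y\|)/\|y\|$, both at most $\lambda^2\varphi(y)$. Also $\varphi(y+sX_t)\le e^s\varphi(y)$ for $s\in[0,1]$. Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula gives
$$\mathbb E_t\varphi(Y_t)\le\varphi(Y_{t-1})\big(1+\lambda^2\mathbb E_t\|X_t\|^2\big).$$
Thus $\mathbb E[\varphi(Y_N)e^{-\lambda^2Q}]\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta'$,
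$$\|Y_N\|\le\lambda Q+\iota/\lambda\qquad\text{for all }\lambda\in\{1,2^{-1},\dots,2^{-N}\}.$$
If $Q\le\iota$, take $\lambda=1$. Otherwise take a grid point between $\frac12\sqrt{\iota/Q}$ and $\sqrt{\iota/Q}$. One exists because $Q\le N$ and $\iota\ge1$. ∎

*Proof of Lemma B.1.* Changing softmax logits by $\epsilon$ in sup norm changes the distribution by at most $2\epsilon$ in $\ell_1$. So $\mathcal V$ has an $O(b)$-Lipschitz parametrization by $O(d^2)$ parameters in balls of radius at most $\max\{b,K\}$. Hence the pairs $(F,z)$ have a $1/N$-net of log-cardinality $O(d^2\log(bKN))$, using the sup norm for $F$ and the Euclidean norm for $z$. Apply Lemma C.2 to each net point as follows. A union bound allows $\iota\lesssim D$.

For (i), take $X_t=Z_t^F$ and $\tilde Y_t=Y_{t-1}$.

For (ii), let $S_t$ be either $(F(s_t')-\phi_t^\top z)^2$ or $(Z_t^F)^2$. Then $0\le S_t\le36b^2$, so its conditional variance is at most $36b^2\mathbb E_tS_t$. Taking $X_t=S_t-\mathbb E_tS_t$ and using AM–GM gives
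$$\big|\hat{\mathbb E}S_t-\hat{\mathbb E}\,\mathbb E_tS_t\big|\le\tfrac12\hat{\mathbb E}\,\mathbb E_tS_t+O(b^2D/N).$$
Both claims follow, because $\mathbb E_tS_t\ge\mathbb VF(s_t,a_t)$, with equality for the second choice of $S_t$.

For (iii), take
$$Y_t=\Lambda_t^{-1/2}\sum_{i\le t}\omega_i\phi_iZ_i^F,\qquad X_t=\Lambda_t^{-1/2}\omega_t\phi_tZ_t^F.$$
The matrix $\Lambda_t$ is known before $s_t'$ and dominates $\Lambda_{t-1}$. By Lemma C.1, Lemma C.2 applies with $R=6b$. Using $\mathbb VF\le9b^2$, Lemma C.1 and Hölder's inequality,
$$Q\le\sum_t\ell_t^{1-\vartheta}\,\mathbb VF(s_t,a_t)\le\Big(9b^2\sum_t\ell_t\Big)^{1-\vartheta}\big(N\hat V(F)\big)^\vartheta\lesssim b^2D\Big(1+\frac{N\hat V(F)}{b^2D}\Big)^\vartheta.$$
This proves (iii) on the net.

Finally, move from a net point to any pair within distance $1/N$. The quantities $\hat{\mathbb E}Z_t^F$ and $\sqrt{\hat V(F)}$ change by $O(1/N)$. The squared quantities in (ii), including $\hat V(F)$, change by $O(b/N)$. The left side of (iii) changes by at most $\frac2N\sum_t\omega_t\|\phi_t\|_{\Lambda^{-1}}\le2$. The stated bounds absorb all these changes. ∎
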